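# A sharp threshold for lossless coordinate projections of random sparse quartics

Claude

*Autonomous unpublished manuscript*

***Abstract*— The minimal-coordinate-projection of Permenter and Parrilo discards entries of a Gram matrix without losing any sums-of-squares. We determine how far this method reaches, and show that it cannot be substantially improved, for quartic forms in $n$ variables whose support consists of all monomials $x_a^2x_b^2$ and $\kappa n^2$ random monomials. There is an explicit algebraic threshold $\kappa_*\approx0.00676$. Below it, the projection keeps $O(n^2)$ of the $\Theta(n^4)$ entries (in probability), which is the optimal order. Above it, with high probability, the projection keeps every entry. In this regime, any sparsity pattern in the monomial basis that works for all coefficients keeps all but an $O(1/n)$ fraction of the entries.**

## I. Introduction

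Deciding whether a polynomial is a sum-of-squares (SOS) is a semidefinite program (SDP), and this SDP can be large even when the polynomial has few terms. Permenter and Parrilo [10] shrink it using the *minimal-coordinate-projection*, which depends only on the support of the polynomial and strengthens the sign-symmetry reduction of [8]. Essentially the same closure procedure underlies the TSSOS hierarchy [14].

The conditions that define this projection are sufficient for an exact reduction, but not necessary: Li and Xia [7] give a support that admits a finer reduction. Two questions follow. How many terms can a typical polynomial have before the method stops working? When it stops, could a better choice of entries still succeed?

We answer both questions for random quartic supports. The method passes from order-optimal to useless at an explicit density. At the same density, every support-based choice of entries fails. The evidence on typical performance in [10], [14] is experimental, and we know of no earlier proof of either statement.

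The projection is governed by bounded-width Gaussian elimination modulo two, a process familiar from SOS lower bounds [4], [12]. On random inputs it resembles graph bootstrap percolation [2]. The closest threshold theorem is that of Lubetzky and Peled [9] for stacked triangulations. As there, the constant comes from counting derivations, and the main difficulty is derivations that reuse their inputs. They handle this by algebraic shifting. We instead show that, below the threshold and after removing a bounded exceptional set, everything derivable is derivable from eleven sets of a kind we can count.

The paper is organized as follows. We first state the result. Section II describes the projection combinatorially, and Section III computes the constant. Section IV analyzes derivations. Sections V and VI treat the two sides of the threshold.

### A. Notation

Let $[n]=\{1,\dots,n\}$ and $N=\binom{n+1}2$, and let $\triangle$ denote symmetric difference. We index $N\times N$ matrices by quadratic monomials $\alpha,\beta$. For a monomial $\gamma$, let $\operatorname{odd}(\gamma)\subseteq[n]$ be the set of variables with odd exponent.

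An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$. We write $X_n=O_p(a_n)$ if for each $\eta>0$ there is $K$ with $\limsup_n\Pr(X_n>Ka_n)\le\eta$.

### B. Lossless patterns

A quartic form $f$ is SOS if and only if it has a *Gram matrix*, i.e., a solution of
$$X\succeq0,\qquad \sum_{\alpha\beta=\gamma}X_{\alpha\beta}=f_\gamma\quad\text{for all quartic monomials }\gamma. \tag{1}$$
A *pattern* is a symmetric set $M$ of positions $(\alpha,\beta)$. Its dimension $\dim M$ is the number of unordered positions it contains.

*Definition 1:* A pattern is *lossless* for a set $\mathcal F$ of quartic monomials if every SOS form supported in $\mathcal F$ has a Gram matrix that vanishes outside the pattern.

Let $M^\star$ be the pattern of the minimal-coordinate-projection of (1) when $f$ has support $\mathcal F$. It is lossless by [10].

### C. The threshold

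A *term* has four *slots*, each carrying a variable in $[n]$. Its monomial is the product of these variables. Let $H$ consist of $m=\lfloor\kappa n^2\rfloor$ labelled terms whose slots carry independent, uniformly random variables. Let $\mathcal F$ consist of their monomials and all $x_a^2x_b^2$, where $a=b$ is allowed. Define
$$\psi(t)=\frac{3t(1+t)(1-2t)}{4(3+6t-4t^2-4t^3)^2},\qquad \kappa_*=\max_{0\le t\le1/2}\psi(t)\approx0.00676.$$

*Theorem 1:* Fix $\kappa>0$.

(a) If $\kappa<\kappa_*$, then $\dim M^\star=O_p(n^2)$. In particular, the largest block of $M^\star$ has size $O_p(n)$.

(b) If $\kappa>\kappa_*$, then whp $M^\star$ contains every position. Moreover, whp every lossless pattern contains all positions $(x_ax_c,x_bx_d)$ with $a,b,c,d$ distinct, and so has dimension at least $3\binom n4=(1-O(1/n))\binom{N+1}2$.

Every lossless pattern contains the $N$ diagonal positions, because each $\alpha^2$ has a unique Gram matrix. The order in (a) is therefore optimal.

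### D. Remarks

*1) Scope:* Part (b) covers all patterns, block-diagonal or not. It does not cover methods that inspect the coefficients or change the basis.

*2) Sign-symmetries:* Flipping $k\le n/2$ variables negates a random term with probability at least $k/n$. By a union bound, whp only the global flip survives once $m\ge2n\log n$. The reduction in (a) thus owes nothing to sign-symmetry.

It is stated in [14] that the closure procedure converges to the sign-symmetry blocks. For (1), the two can differ. Place variables on the edges of $K_5$, take the five vertex stars as terms, and split one edge variable into two, $a$ and $b$. Every sign-symmetry fixes $x_ax_b$, but Lemma 1 below separates $x_ax_b$ from $x_a^2$.

## II. Projections and parity relations

This section describes $M^\star$ combinatorially. For a set $U$ of terms, let $V(U)$ be the set of variables in its slots, and let $\partial U$ be the set of variables that occur an odd number of times.

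A *relation* is a set of zero, two or four variables. Let $R(U)$ be the smallest family of relations that contains $\emptyset$ and $\partial\{t\}$ for each $t\in U$, and is closed under the rule
$$r_1,r_2\in R(U),\ \ |r_1\triangle r_2|\le4\quad\Longrightarrow\quad r_1\triangle r_2\in R(U).$$
Its members are *derivable* from $U$. Each equals $\partial S$ for some $S\subseteq U$.

The constraints in (1) have disjoint supports. By [10, Lemmas 1 and 3, Theorem 2], $M^\star$ is therefore the smallest symmetric, transitive pattern such that membership of $(\alpha,\beta)$ depends only on $\alpha\beta$ and holds when $\alpha\beta\in\mathcal F$. This gives the following, for any set of terms $H$:

*Lemma 1:* $(\alpha,\beta)\in M^\star$ if and only if $\operatorname{odd}(\alpha\beta)\in R(H)$.

*Proof:* The condition on the right defines a pattern with the listed properties, so that pattern contains $M^\star$.

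Conversely, all squares $x_z^2$ lie in one block of $M^\star$. Hence membership of a position with product $x_z^2x_ax_b$ does not depend on $z$. It follows that membership depends only on $\operatorname{odd}(\alpha\beta)$.

It remains to check the rule. If $r_1,r_2,r_1\triangle r_2$ are relations, there is a set $s$ of size zero or two with $|s\triangle r_1|\le 2$ and $|s\triangle r_2|\le2$. Take $s=\emptyset$ if $|r_1|,|r_2|\le2$. Otherwise take a pair in the larger relation that meets the other as much as possible. Now apply transitivity to quadratic monomials with odd parts $s\triangle r_1$, $s$ and $s\triangle r_2$. ∎

## III. Narrow diagrams

This section counts the graphs that describe derivations without reuse.

### A. Definitions

A *diagram* on a set of terms is a family of disjoint pairs of slots, called *edges*. Unpaired slots are *legs*. The diagram is *closed* if it has no legs, and *valid* if the two slots of each edge carry the same variable.

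Let $\operatorname{cut}(T)$ count the edges with exactly one end in the set of terms $T$. A diagram is *narrow* if its terms are the leaves of a rooted binary tree in which the leaf set $T$ of every node has $\operatorname{cut}(T)\le4$. This says that its carving width [13] is at most four. The tree can be re-rooted on any edge. Restrictions and disjoint unions of narrow diagrams are narrow.

*Lemma 2:* The legs of a narrow diagram can be paired to give a closed narrow diagram.

*Proof:* Move up the tree, pairing two unpaired legs as soon as they lie below a common node. At most one new edge leaves each leaf set $T$. This happens only if $T$ has an odd number of legs, in which case $\operatorname{cut}(T)$ was odd, hence at most three. ∎

### B. Enumeration

Let $a_e$ count the connected, closed, narrow diagrams on $e$ labelled terms, and put $F(z)=\sum_{e\ge1}a_ez^e/e!$. Equations (2) and (3) below are the zero-dimensional parquet and Schwinger–Dyson equations of physics (see [1], [6]). We verify that they count exactly the diagrams we need.

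*Proposition 1:* The radius of convergence of $F$ is $\kappa_*$.

*Proof:* *Skeletons.* Let $b(T)$ be $\operatorname{cut}(T)$ plus the number of legs in $T$. A *skeleton* is a diagram with four labelled legs such that $b(T)\ge4$ for all nonempty $T$, with equality at every node of some binary tree on its terms.

A *split* partitions a skeleton into two nonempty parts joined by two edges. Each part then has two legs, and this partition of the legs is the *channel* of the split. If a skeleton has more than one term, the top of its tree splits it into two skeletons. Conversely, joining two skeletons by two edges gives a skeleton, because a set meeting both has $b\ge4+4-4$.

Given two splits, the values of $b$ on the four intersections of their parts sum to at most $12$, so one intersection is empty. Hence all splits have the same channel and are nested.

Fix a channel. By induction on the tree, every skeleton is a chain of one or more skeletons having no split in that channel. The chain is unique, since any further split, being nested with the others, would split one of its members in that channel.

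Let $2\Gamma(w)$ and $2I(w)$ be the exponential generating functions of all skeletons and of those with no split in the fixed channel. The two edges at each junction can be ordered in two ways, so $\Gamma=I/(1-I)$. There are three channels and $24$ one-term skeletons. Thus $\Gamma=12w+3(\Gamma-I)$, i.e.,
$$12w=\frac{\Gamma(1-2\Gamma)}{1+\Gamma}. \tag{2}$$

*Insertions.* Cut an oriented edge in each of two connected closed diagrams, and reconnect the ends across the two. We call this *inserting* the second diagram into the first.

The result is narrow if and only if both diagrams are. For necessity, restrict the tree: the removed edge is represented by a path through the other diagram. For sufficiency, let $u_1u_2$ be one of the new edges. Root the second tree next to the leaf $u_2$, and attach it as a sibling of $u_1$.

Now take a connected closed narrow diagram with a distinguished root term. These are counted by $F'$. Every nonempty proper set of terms has a positive, even cut. By submodularity, the maximal sets that avoid the root and have cut two are disjoint and non-adjacent. Replacing each by an edge leaves a diagram with no cut of size two. This is either the root with two loops (three choices), or the root attached to a skeleton.

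With $e$ non-root terms, the reduced diagram has $2e+2$ edges. Each edge can independently receive one insertion or none, and the inserted sets are then exactly the maximal sets above. The options for one edge are counted by $G=1+4zF'$. Therefore
$$G=1+4zG^2\bigl(3+2\Gamma(zG^2)\bigr). \tag{3}$$

*The singularity.* Put $t=\Gamma(zG^2)$ and $\lambda=t(1-2t)/(1+t)$. By (2) and (3),
$$G=1+\tfrac13\lambda(3+2t),\qquad z=\frac{\lambda}{12G^2}=\psi(t).$$
On $[0,1/2]$ we have $1\le G<2$, and $\psi'$ has the sign of $\lambda'(2-G)-4\lambda^2/3$. This expression starts positive, decreases while $\lambda'=3/(1+t)^2-2$ is positive, and is negative afterwards.

Thus $t(z)$ continues analytically along $[0,\kappa_*)$, and its derivative is unbounded at $\kappa_*$. A series with nonnegative coefficients is singular at its radius of convergence (Pringsheim's theorem [3]). So $t(z)$ has radius $\kappa_*$, and $|t|<1/2$ in this disk. Hence $G$ and $F$ are analytic there. Since $F'$ dominates $2t$ coefficientwise, $F$ has the same radius. ∎

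## IV. The structure of derivations

A derivation may use a term many times, even one that finally cancels. This section, which is deterministic, controls such derivations.

We use $\varphi(U)=|V(U)|-2|U|$, a predimension in the sense of [5]. It is submodular. If $\deg_S v$ counts the slots of $S$ carrying $v$, then
$$2\varphi(S)=\sum_{v\in V(S)}(2-\deg_Sv)\le|\partial S|, \tag{4}$$
with equality exactly when all degrees are at most two.

### A. Retractions

*Lemma 3:* Let $\emptyset\ne C\subseteq U$, and suppose $\varphi(I)\ge\varphi(C)$ whenever $C\subseteq I\subseteq U$. If $S,U'\subseteq U$ and $\partial S\in R(U')$, then
$$\partial(S\cap C)\in R(U'\cap C),\qquad|\partial(S\cap C)|\le|\partial S|.$$

*Proof:* Each $W\subseteq U\setminus C$ has at least $2|W|$ variables outside $V(C)$. By Hall's theorem, we can assign to each term of $U\setminus C$ two of its variables outside $V(C)$, with no variable assigned twice. In each such term, pick a slot for each assigned variable, and pair these two slots with the other two. Draw an arc from each assigned variable to the variable in its partner slot.

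Out-degrees are at most one, and are zero on $V(C)$. So each component contains at most one variable of $V(C)$. Map the component to that variable, or to any variable of $V(C)$ if there is none.

Extended modulo two, this map is additive and does not increase the size of a set. It fixes $\partial\{t\}$ for $t\in C$ and sends it to $\emptyset$ for $t\in U\setminus C$. Apply it to a derivation of $\partial S$. ∎

### B. Pieces

Call $U$ *thin* if each nonempty subset has $\varphi\ge1$. By (4), $\partial$ is then injective on subsets of $U$. So each $r\in R(U)$ equals $\partial S(r)$ for a unique $S(r)\subseteq U$. The next proof uses the uncrossing argument of Robertson and Seymour [11].

*Lemma 4:* Let $U$ be thin, $r\in R(U)$ and $P\subseteq S(r)$. Join two slots of $P$ whenever they are the only two slots of $U$ carrying some variable. The resulting diagram on $P$ is narrow.

*Proof:* Unfold a derivation of $r$ into a binary tree. Label each node $v$ by the set $B_v$ of terms of $P$ that occur an odd number of times below $v$. Then:

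- the root has label $P$, and leaves have labels of size at most one;
- $B_v\subseteq B_a\cup B_b$ if $a,b$ are the children of $v$;
- $\operatorname{cut}(B_v)\le4$, since the cut edges carry distinct variables of the relation derived at $v$.

Among labellings with these properties, minimize $\sum_v\operatorname{cut}(B_v)$, and then $\sum_v|B_v|$.

Suppose $B_a\not\subseteq B_v$. By submodularity, $\operatorname{cut}(B_a\cap B_v)\le\operatorname{cut}(B_a)$ or $\operatorname{cut}(B_a\cup B_v)<\operatorname{cut}(B_v)$. Replacing $B_a$ by the intersection, or $B_v$ by the union, improves the labelling.

Similarly, if $B_a$ meets $B_b$, the inequality
$$\operatorname{cut}(B_a\setminus B_b)+\operatorname{cut}(B_b\setminus B_a)\le\operatorname{cut}(B_a)+\operatorname{cut}(B_b)$$
lets us shrink one of them. So the children partition each label. Discarding empty labels gives the required tree. ∎

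*Definition 2:* A *piece* is a set of terms having a valid narrow diagram with at most eight legs whose edges carry distinct variables.

*Lemma 5:* Let $U$ be thin and $r\neq\emptyset$, and let $U'\subseteq U$ be inclusion-minimal with $r\in R(U')$. Then $\varphi(U')\le|r|/2$. Moreover, either $U'$ is a piece, or $|r|=4$ and $\varphi(U')=1$.

*Proof:* Minimize $\varphi(I)$ over $S(r)\subseteq I\subseteq U'$, choosing $I=S(r)$ if possible. Lemma 3 gives $r\in R(I)$, so $I=U'$. Thus $\varphi(U')\le\varphi(S(r))\le|r|/2$. If equality holds throughout, then $U'=S(r)$ has all degrees at most two, and is a piece by Lemma 4. Otherwise thinness gives the second alternative. ∎

### C. Eleven pieces suffice

Fix a thin set $U$. Let $\operatorname{cost}(r)$ be the least number of pieces in $U$ from whose union $r$ is derivable. Cost is subadditive, and relations of size at most two have cost at most one by Lemma 5.

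Call $C\subseteq U$ *tight* if $\varphi(C)=1$. Lemma 3 applies to every tight set. Put $r^C=\partial(S(r)\cap C)$. This is additive in $r$, and
$$r^C\in R(C),\qquad|r^C|\le|r|,\qquad\operatorname{cost}(r^C)\le\operatorname{cost}(r).$$
We say $r$ *passes through* $C$ if $|r^C|=4$.

*Lemma 6:* Suppose $r$ passes through a tight set $C$. Put $q=r^C$ and $P=S(r)\setminus C$. Then:

1) $P$ is a piece or is empty, $V(P)\cap V(C)\subseteq q$, and $r\in R(C\cup P)$;
2) either $\operatorname{cost}(r)\le4$, or $r$ is derivable from $P$ and the single relation $q$.

*Proof:* 1) Let $r_0=r\cap V(C)$. Since $\partial P=r\triangle q$ and $|r|=4$,
$$\begin{aligned}
0\le2\varphi(C\cup P)-2\varphi(C)&=\sum_{v\in V(P)\setminus V(C)}(2-\deg_Pv)-\sum_{v\in V(C)}\deg_Pv\\
&\le(4-|r_0|)-|r_0\triangle q|\le0.
\end{aligned}$$
Equality holds throughout. So $r_0\subseteq q$, the variables of $V(C)$ occurring in $P$ are those of $q\setminus r_0$, once each, and all other variables occur at most twice. Also $C\cup P$ is tight, so $r\in R(C\cup P)$ by Lemma 3. Lemma 4, applied within $C\cup P$, shows that $P$ is a piece.

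2) The subsets of $q$ lying in $R(C)$ form a group $K$ under $\triangle$, and $q\in K$. For $s\in R(C\cup P)$, define
$$o(s)=s\setminus V(C),\qquad i(s)=(s\cap V(C))\triangle s^C.$$
Both are additive in $s$. Since $i(s)=\partial(S(s)\cap P)\cap V(C)$, part 1) gives $i(s)\subseteq q$.

A smallest member of the coset $i(s)\triangle K$ has size at most two and has the parity of $|s\cap V(C)|$. It is empty if $s\cap V(C)$ is empty, because then $i(s)=s^C\in K$. So its size is at most $|s\cap V(C)|$.

We claim that $o(s)\cup j$ is derivable from $P$ and $K$ whenever $j$ lies in this coset and $|o(s)|+|j|\le4$. It suffices to derive one such set, since any two differ by a member of $K$. We induct along a derivation of $s$. The case of a single term is immediate. For $s=s_1\triangle s_2$, it suffices to choose smallest coset members $j_1,j_2$ for which $j_1\triangle j_2$ is also smallest.

- If $K=\{\emptyset,q\}$, every subset of $q$ of size at most two is smallest in its coset. If $|j_1\triangle j_2|>2$, one of $j_1,j_2$ has size two, and we replace it by its complement in $q$.
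- Otherwise $K$ is generated by at most three pairs, and consists of the sets meeting each class of a partition of $q$ evenly. Choose all coset members inside one fixed transversal.

Taking $s=r$ and $j=r_0$ shows that $r$ is derivable from $P$ and $K$. The first case gives the second alternative. The second case gives $\operatorname{cost}(r)\le1+3$. ∎

*Proposition 2:* If $U$ is thin, every $r\in R(U)$ has cost at most $11$.

*Proof:* A *core* is a tight set contained in a union of ten pieces. We show that each $r\in R(U)$ has cost at most one or passes through a core. This suffices by Lemma 6. By Lemma 5, the assertion holds whenever $\operatorname{cost}(r)\le10$.

We use induction on derivations. Single terms are pieces. Let $r=r_1\triangle r_2$ be nonempty, where $r_1,r_2$ satisfy the assertion, and suppose $r$ passes through no core. We show $\operatorname{cost}(r)\le10$.

If $r_i$ passes through a core $C$, then $|r^C|\le2$ and $r_i^C=r^C\triangle r_j^C$, where $\{i,j\}=\{1,2\}$. Lemma 6 gives
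$$\operatorname{cost}(r_i)\le\max\{4,\ 2+\operatorname{cost}(r_j^C)\}. \tag{5}$$
If one of $r_1,r_2$ has cost at most four, the other therefore has cost at most six, and we are done.

So assume both costs exceed four. Then $r_1$ passes through a core $C$. By (5), $\operatorname{cost}(r_2^C)>1$, so $r_2$ also passes through $C$. By Lemma 6, each $r_i$ is derivable from $q_i=r_i^C$ and $P_i=S(r_i)\setminus C$.

We now eliminate $C$. Introduce an artificial term $\tau$ carrying the four variables of $q_1$. If $r^C=q_1\triangle q_2$ is a pair $\{a,a'\}$, also introduce the term $(a,a',z,z)$, where $z$ is a new variable. Let $B$ be the set of artificial terms, and put $W=P_1\cup P_2$. In both cases $\varphi(B)=2$ and $r\in R(B\cup W)$.

Since $V(W)\cap V(B)=V(W)\cap V(C)$, every $J\subseteq W$ satisfies
$$\varphi(B\cup J)-2=\varphi(C\cup J)-1\ge0. \tag{6}$$
The set $S=(P_1\triangle P_2)\cup(B\setminus\{\tau\})$ has $\partial S=r$, so $\varphi(S)\le2$. Minimize $\varphi(I)$ over $S\subseteq I\subseteq B\cup W$, choosing $I=S$ if possible. By (6), $\tau\notin I$. By Lemma 3, $r\in R(I)$. Thus $r$ is derivable from $P_1$, $P_2$ and $r^C$, and has cost at most three. ∎

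Induction along a derivation now gives:

*Corollary 1:* Suppose every union of at most $22$ pieces in a set of terms $H'$ is thin. Then every member of $R(H')$ is derivable from a union of at most $11$ pieces.

## V. Below the threshold

Throughout this section, $\kappa<\kappa_*$. Let $\delta(U)$ be the least number of legs of a valid narrow diagram on $U$. Note that $2\varphi(U)\le\delta(U)\le4|U|$.

### A. First-moment estimates

*Lemma 7:* There are constants $A$ and $\theta<1$ with the following property. For integers $e\ge1$, $j\ge 0$ and $p\le j$, the expected number of $U\subseteq H$ with $|U|=e$, $\delta(U)=2j$ and $\varphi(U)\le p$ is at most
$$A\theta^e(4e)^{3j-2p}n^p.$$

*Proof:* Closed narrow diagrams have generating function $\exp F$. For $\kappa<\kappa'<\kappa_*$, there are thus at most $Ae!(\kappa')^{-e}$ of them on $e$ terms. By Lemma 2, at most $(2e)^j$ times as many narrow diagrams have $2j$ legs. There are at most $(\kappa n^2)^e/e!$ choices of $U$, and each diagram is valid with probability $n^{-(2e-j)}$.

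Given validity, its edges and legs carry $2e+j\le4e$ independent uniform variables. The condition $\varphi(U)\le p$ requires at least $j-p$ of these to repeat an earlier one. This has probability at most $((4e)^2/n)^{j-p}$. Multiply, and put $\theta=\kappa/\kappa'$. ∎

Summing over $e$ and $j$ gives, for fixed integers $k$ and $p$,
$$\mathbb E\sum_{U:\ \delta(U)\le k,\ \varphi(U)\le p}|U|^4=O(n^p). \tag{7}$$

Call a set *$k$-simple* if it is contained in a union of at most $k$ subsets of $H$, each with $\delta\le k$.

*Lemma 8:* For fixed $k$, whp every $k$-simple set $I$ satisfies $\varphi(I)\ge0$ and $\delta(I)\le2k^2+2\varphi(I)$.

*Proof:* First consider a full union $U=P_1\cup\dots\cup P_k$, with a valid narrow diagram with at most $k$ legs on each $P_i$. Restrict the $i$th diagram to $P_i\setminus(P_1\cup\dots\cup P_{i-1})$, and suppose this creates $b_i$ new legs.

These legs carry variables already seen, so adding $P_i$ increases $2\varphi$ by at most $k-b_i$. The restricted diagrams together have at most $k^2+\sum_i b_i$ legs. Hence
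$$\delta(U)\le2k^2-2\varphi(U).$$

By Lemma 7, whp all sets with $\delta\le k$ have at most $\log^2n$ terms. Consider sets of at most $k\log^2n$ terms with $\varphi=-s$ and $\delta\le2k^2+2s$, where $s\ge1$. By Lemma 7 again, their expected number is at most $(\log n)^{O(s)}n^{-s}$. The sum over $s$ is $o(1)$. So whp every full union has $\varphi(U)\ge0$ and $\delta(U)\le2k^2$.

In a valid diagram with $\ell$ legs, $\ell/2-\varphi$ counts the repetitions among the variables on its edges and legs. This count cannot increase under restriction. Thus $\delta(I)/2-\varphi(I)\le k^2$ for all $I\subseteq U$. If $\varphi(I)<0$, then $\delta(I)\le2k^2$, and (7) with $p=-1$ excludes this whp. ∎

### B. Proof of Theorem 1(a)

Corollary 1 requires thinness, so we first remove the sets with $\varphi=0$. Let $Z$ be the union of all $22$-simple sets with $\varphi=0$, and fix $\eta>0$. By Lemma 8 and (7), there is a constant $B$ such that $|Z|\le B$ with probability at least $1-\eta-o(1)$.

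Assume this event and the conclusion of Lemma 8 for $k=\max\{23,4B\}$. Then $Z\cup I$ is $k$-simple for every $22$-simple $I$. By submodularity and Lemma 8, $\varphi(Z)=0$.

Form $H'$ by deleting $Z$ and identifying all variables of $V(Z)$. Write $\varphi'$ for the predimension in $H'$. In a piece of $H'$, at most one edge carries the identified variable, so the piece has $\delta\le10$ in $H$. Thus any nonempty subset $I$ of a union of $22$ pieces of $H'$ is $22$-simple. There are two cases:

- If $V(I)\cap V(Z)=\emptyset$, then $\varphi'(I)=\varphi(I)\ge1$, by the definition of $Z$.
- Otherwise $\varphi'(I)=\varphi(I\cup Z)+1\ge1$.

So Corollary 1 applies to $H'$. By Lemma 5, each nonempty $r\in R(H')$ is derivable from a $22$-simple set $I$ with $\varphi'(I)\le|r|/2$. The set $U=I\cup Z$ then has $\varphi(U)\le|r|/2$ and $\delta(U)\le2k^2+4$. It accounts for at most $(4|U|)^4$ relations.

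The identification maps $R(H)$ into $R(H')$, does not increase sizes, and is at most $2^{4B}$-to-one. Since $\eta$ was arbitrary, (7) and Markov's inequality show that $R(H)$ has $O_p(n)$ pairs and $O_p(n^2)$ quadruples.

In Lemma 1, the empty relation gives $O(n^2)$ unordered positions, each pair gives at most $2n$, and each quadruple gives three. Hence $\dim M^\star=O_p(n^2)$. ∎

## VI. Above the threshold

Throughout this section, $\kappa>\kappa_*$. We show that all relations become derivable, and then that almost every position is necessary.

### A. Collapse

Let $H_Y$ denote the set of terms with no variable in $Y$.

*Lemma 9:* Whp, for every $Y\subseteq[n]$ with $|Y|\le22$, all pairs of variables outside $Y$ belong to $R(H_Y)$.

*Proof:* Fix $\kappa_0\in(\kappa_*,\kappa)$. Split $H$ into a first batch of $\lfloor\kappa_0n^2\rfloor$ terms and two further batches of at least $\varepsilon n^2$ terms each, for a constant $\varepsilon>0$. Put $D=50/\varepsilon$. By Proposition 1, there is $L$ with
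$$\sum_{e\le L}4e\,a_e\kappa_0^e/e!>D+1.$$

*First batch.* Take a connected closed narrow diagram on at most $L$ terms of this batch, and cut one edge into two ordered legs. Call the result a *link* if it is valid and its edges and legs all carry distinct variables. For large $n$, the expected number of links exceeds $(D+1)n$.

A link derives the pair on its legs. To see this, root its tree next to a term containing a leg. Every node then has $|\partial T|\le4$.

A link has $\varphi=1$, and its nonempty subsets have $\varphi\ge1$. Two links sharing a variable therefore have a union with $\varphi\le1$. If they have different term sets and the same pair, the union has $\varphi\le0$. Otherwise their common terms would include both legs and have $\varphi=1$, so no edge would leave them, contradicting connectedness.

The expected number of bounded-size sets of terms with $\varphi\le p$ is $O(n^p)$. This has three consequences:

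- The number of links has variance $O(n)$, since disjoint sets of terms are independent.
- In expectation, only $O(1)$ pairs of links with different term sets derive the same pair.
- Whp no variable lies in more than $n^{2/3}$ links.

So whp, for every $Y$, the first-batch terms avoiding $Y$ derive at least $Dn$ ordered pairs.

*Second batch.* Fix $Y$ and a partition of $[n]\setminus Y$ into two parts of size at least $n/5$. With probability at least $D/(25n)$, a new term has a derived pair in its first two slots and variables from different parts in its last two. Such a term derives a pair across the partition. The probability that there is none is at most $\exp(-2n)$.

Derived pairs define an equivalence on $[n]\setminus Y$. By a union bound over $Y$ and the partition, whp this equivalence has a class of size at least $n/2$ for every $Y$.

*Third batch.* A term carrying $a$ and three variables of the large class adds $a$ to that class. For given $Y$ and $a\notin Y$, the probability that no such term exists is at most $\exp(-\varepsilon n/8)$. A union bound completes the proof. ∎

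Taking $Y=\emptyset$ shows that all pairs, and hence all relations, are derivable. By Lemma 1, whp $M^\star$ contains every position.

### B. Necessary positions

We need a supply of small configurations:

*Lemma 10:* Whp, for all $Y\subseteq[n]$ with $|Y|\le50$ and all $i,i'\in Y$, the set $H$ contains:

1) a term carrying $i$ and three distinct variables outside $Y$;
2) terms $(i,g,\cdot,\cdot)$ and $(i',g,\cdot,\cdot)$, where $g\notin Y$ and the unnamed variables lie outside $Y\cup\{g\}$.

*Proof:* Each term satisfies 1) with probability $\Omega(1/n)$. For 2), expose half the terms in order. Until $n/2$ values of $g$ have been found for $i$, each term supplies a new one with probability at least $1/(3n)$. So $\Omega(n)$ values are found, except with probability $\exp(-\Omega(n))$. Each remaining term then completes 2) with probability $\Omega(1/n)$. All failure probabilities are $\exp(-\Omega(n))$, and there are polynomially many choices of $Y,i,i'$. ∎

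*Proof of Theorem 1(b):* Assume the conclusions of Lemmas 9 and 10, and fix distinct $a,b,c,d$. We construct a linear functional showing that the position $(x_ax_c,x_bx_d)$ is necessary.

*The configuration.* By Lemma 10, choose terms on sixteen distinct variables:
$$t_a=(a,e_1,u_1,w_1),\quad t_b=(b,h_1,u_2,w_2),\quad t_c=(c,e_2,u_3,w_3),\quad t_d=(d,h_2,u_4,w_4).$$
*Tie* each of the six pairs
$$e_1e_2,\quad h_1h_2,\quad u_1u_2,\quad w_1w_2,\quad u_3u_4,\quad w_3w_4$$
by two terms as in Lemma 10, each time avoiding all variables already used. Let $Y$ consist of the sixteen variables and the six variables $g$. Let $H_0$ consist of the chosen terms and $H_Y$.

Put $y_\gamma=1$ if $\operatorname{odd}(\gamma)=\partial S$ for some $S\subseteq H_0$, and $y_\gamma=0$ otherwise. The matrix $Q=(y_{\alpha\beta})$ consists of all-ones diagonal blocks, so it is psd.

Its row $x_ax_c$ vanishes outside the columns $x_ax_c$ and $x_bx_d$. To see this, identify all variables outside $Y$, and identify each tied pair with its $g$. This sends $\partial\{t\}$ to $\emptyset$ for each $t\in H_0$ except the four displayed terms, which become
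$$\{a,e,u,w\},\quad\{b,h,u,w\},\quad\{c,e,u',w'\},\quad\{d,h,u',w'\}.$$
Every nonempty sum of these has size at least four. The only sum of size four that contains both $a$ and $c$ is $\{a,b,c,d\}$. Since $a,b,c,d$ were identified with nothing, the assertion follows.

*The functional.* Define $\Lambda$ on quartic forms by $\Lambda(\gamma)=y_\gamma$, except that
$$\Lambda(x_a^2x_c^2)=0,\qquad\Lambda(x_a^4)=\Lambda(x_c^4)=2.$$
Zero out the row and column $x_ax_c$ of $Q$, and add $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on the indices $x_a^2,x_c^2$. The result is psd. It agrees with $(\Lambda(\alpha\beta))$ except at $(x_ax_c,x_bx_d)$ and its transpose. Hence $\Lambda(f)\ge0$ whenever $f$ has a Gram matrix vanishing at this position.

*The contradiction.* Suppose a lossless pattern omits the position. Then $\Lambda$ is nonnegative on all SOS forms in $\operatorname{span}\mathcal F$. This subspace contains $\sum_\alpha\alpha^2$, an interior point of the SOS cone. By convex separation, some functional $\tilde\Lambda$ agrees with $\Lambda$ on $\mathcal F$ and is nonnegative on all SOS quartics.

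Write $\tilde\Lambda(\alpha\beta)=\langle v(\alpha),v(\beta)\rangle$, and abbreviate $v(x_ix_j)$ to $v_{ij}$. Then $v_{ac}=0$. All other vectors, except $v_{aa}$ and $v_{cc}$, have unit length. Two of these unit vectors $v(\alpha),v(\beta)$ are equal exactly when $\tilde\Lambda(\alpha\beta)=1$.

On monomials avoiding $x_a$ and $x_c$, equality of vectors is therefore a transitive pattern that depends only on the product. By Lemma 1, applied to the other $n-2$ variables,
$$\operatorname{odd}(\alpha\beta)\in R(H_0\setminus\{t_a,t_c\})\quad\Longrightarrow\quad v(\alpha)=v(\beta).$$
By Lemma 9, this family of relations contains the six tied pairs. Using $t_b$ and $t_d$, we obtain
$$v_{u_1w_1}=v_{bh_1},\qquad v_{u_3w_3}=v_{dh_2},\qquad v_{e_1h_1}=v_{e_2h_2}.$$

The term $t_a$ gives $v_{ae_1}=v_{u_1w_1}=v_{bh_1}$. So $\tilde\Lambda(x_ax_bx_{e_1}x_{h_1})=1$, and hence $v_{ab}=v_{e_1h_1}$. Likewise $t_c$ gives $v_{cd}=v_{e_2h_2}$. Thus
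$$1=\langle v_{ab},v_{cd}\rangle=\tilde\Lambda(x_ax_bx_cx_d)=\langle v_{ac},v_{bd}\rangle=0,$$
a contradiction. ∎

## VII. Conclusion

For random quartic supports containing all squares of quadratic monomials, the least dimension of a lossless pattern jumps from order $n^2$ to $(1-o(1))n^4/8$ at $\kappa_*n^2$ random terms. The algorithm of [10] attains the optimal order below this density and is asymptotically optimal above it. Beyond the threshold, an exact method that discards a constant fraction of the entries must therefore use the coefficients or leave the monomial basis. The behavior at $\kappa=\kappa_*$ and the thresholds for higher degrees remain open.
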